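# Covariance Regression without Smoothness: Identification and the Minimax Exponent for the Residual Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor-based covariance regression splits the covariance of a multivariate response into a low-rank part that changes with predictors and a residual part that does not. The two are usually separated by assuming smooth loadings and a diagonal or sparse residual. We show that, in the Gaussian model with the mean in the span of the loadings, neither assumption is needed. Every observation may have its own loading matrix, and the residual covariance may be unrestricted, provided the loading spaces satisfy a diversity condition. For fixed response dimension, bounded parameters, and factor signal-to-noise ratios in a known interval $[a,b]$ with $0<a<b$, the minimax error for the residual covariance is $n^{-\gamma+o(1)}$. The exponent $\gamma=\gamma(a,b)$ is an explicit ratio of elliptic integrals satisfying $\pi^{-1}\arccos\{1/(1+a)\}\le\gamma<1/2$. It depends on neither the dimension nor the number of factors. A Dirichlet process posterior attains this exponent and recovers the number of factors. Under the same conditions, any known modulus of continuity on a compact predictor space permits error $n^{-1/2+\varepsilon}$ for every $\varepsilon>0$.

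**Keywords:** covariance regression, harmonic measure, incidental parameters, latent factor model, minimax rate, nonparametric Bayes

## 1. Introduction

Dependence in multivariate data often has a persistent component and a changing one. Disease counts in neighboring regions are linked at all times, while an epidemic links distant regions for a few weeks. Asset returns combine stable relationships with shifting exposures to common shocks. To learn the persistent component, one must separate it from a component about whose evolution little may be known.

Fox and Dunson (2015) give a natural framework for this problem. A response $y\in\mathbb R^p$ at predictor value $x$ is Gaussian, with

$$\mu(x)=\Lambda(x)\psi(x),\qquad \Sigma(x)=\Lambda(x)\Lambda(x)'+\Sigma_0, \tag{1}$$

where $\Lambda(x)$ has $k$ columns. They take $\Sigma_0$ diagonal and build $\Lambda$ and $\psi$ from smooth Gaussian processes. Their discussion proposes richer, possibly unknown, structures for $\Sigma_0$, and asks for posterior consistency and rates. This raises a basic question: what must be assumed about $\Lambda(\cdot)$ and $\Sigma_0$ before the data can tell them apart, and how accurately can they do so?

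Classical answers constrain $\Sigma_0$. Anderson and Rubin (1956) take it diagonal, and Chandrasekaran et al. (2012) use sparsity and incoherence. Multi-study factor models exploit variation in the loadings, but have many observations for each loading matrix (De Vito et al., 2019; Chandra et al., 2025). Theory for time-varying loadings assumes that their changes are limited (Bates et al., 2013) or smooth (Su and Wang, 2017). Recent posterior contraction results likewise use spline-based loadings (arXiv:2612.16609, 2026).

Without such assumptions, (1) is an incidental parameter problem (Neyman and Scott, 1948), and no individual loading matrix can be estimated consistently. Higher-order orthogonalization (Bonhomme et al., 2024) is then unavailable, since it needs convergent estimates of the nuisance parameters. The closest work treats deconvolution with unknown noise. There, identification is possible under conditions on the signal (Matias, 2002; Gassiat et al., 2022), but the optimal rates for a Gaussian noise level are logarithmic (Butucea and Matias, 2005; Kotekal, 2024).

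We leave the loadings free to change arbitrarily between observations. Under the boundedness and diversity conditions of Section 2.1, we prove the following for fixed $p$.

1. *Identification.* The average distribution of the responses determines $\Sigma_0$ and $k$, even when $\Sigma_0$ is unrestricted.
2. *The exact minimax exponent.* The optimal error is $n^{-\gamma+o(1)}$, with $\gamma$ given by (4). An unrestricted $\Sigma_0$ has the same exponent as a single unknown variance.
3. *An optimal posterior.* A Dirichlet process mixture over loadings attains this exponent uniformly over deterministic loading sequences.
4. *The value of continuity.* Any known modulus of continuity brings the exponent arbitrarily close to $1/2$, whatever the number of predictors.

The constraint $\mu=\Lambda\psi$, which Fox and Dunson adopted for parsimony, is essential here. With a free mean, the error in the second statement is at least of order $1/\log n$.

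Section 2 gives the model, the prior, and the identification and stability results. Section 3 derives rates, and Section 4 discusses limitations. Proofs are in the appendices.

## 2. Covariance Regression with Arbitrary Loadings

Section 2.1 defines the parameter space and Section 2.2 places a prior on it. Section 2.3 studies what the distribution of the responses reveals about $\Sigma_0$. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

### 2.1 Model Specification

We observe

$$y_i=\Lambda_i\eta_i+e_i,\qquad \eta_i\sim \mathrm N_k(\psi_i,I_k),\qquad e_i\sim \mathrm N_p(0,\Sigma_0),\qquad i=1,\dots,n, \tag{2}$$

with all $\eta_i$ and $e_i$ independent. The values $\Lambda_i=\Lambda(x_i)$ and $\psi_i=\psi(x_i)$ are deterministic and unknown. The predictors play no role until Section 3.2 and need not be observed.

Write $\Lambda_i=\Sigma_0^{1/2}\Gamma_i$. The eigenvalues of $\Gamma_i'\Gamma_i$ are the signal-to-noise ratios of the factors. For a distribution $G$ of $(\Gamma,\psi)$, define

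$$f_{\Sigma_0,G}(y)=\int \mathrm N_p(y;\Lambda\psi,\Lambda\Lambda'+\Sigma_0)\,dG,\qquad \Lambda=\Sigma_0^{1/2}\Gamma. \tag{3}$$

If $G_n$ is the empirical distribution of the $(\Gamma_i,\psi_i)$, then $\bar f=f_{\Sigma_0,G_n}$ is the average of the densities of the $y_i$. We call $U=\operatorname{span}\Lambda$ the *loading space*.

We consider three linear spaces $\mathcal S$ of symmetric matrices for $\Sigma_0$. Each comes with a measure of how informative the loading spaces are.

**Definition 1** *Let $U_1,U_2,U_3$ be $k$-dimensional subspaces with orthonormal bases $O_1,O_2,O_3$. Define $s(U_1,U_2,U_3)$ as follows.*

- ***Spherical*** *($\mathcal S=\{cI\}$, $k<p$): $s=1$.*
- ***Diagonal*** *($2k<p$): $s=\min_j\max_{J_1,J_2}|\det (O_1)_{J_1}\det (O_1)_{J_2}|$, where $J_1,J_2$ range over disjoint sets of $k$ rows that omit row $j$.*
- ***Unrestricted*** *($3k\le p$): $s=\det([O_1,O_2,O_3]'[O_1,O_2,O_3])$.*

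*The **diversity** $\operatorname{div}(\Sigma_0,G)$ is the mean of $s$ over three independent loading spaces generated by $G$.*

The function $s$ is continuous and does not depend on the bases. In the diagonal case, $s>0$ is the Anderson–Rubin condition. In the unrestricted case, it says that the three spaces are linearly independent. Some variation is necessary in that case, because part of a constant $\Lambda\Lambda'$ could be moved into $\Sigma_0$. Let $\rho_k>0$ be the diversity of a uniformly distributed loading space.

Fix one of the three structures and an upper bound $\bar k\ge1$ in its allowed range. Fix also constants $0<a<b$, $\kappa>1$, $\bar\psi>0$ and $0<\rho<\min_{k\le\bar k}\rho_k$.

**Assumption 2.1** *We have $1\le k\le\bar k$ and $\Sigma_0\in\mathcal S_\kappa=\{S\in\mathcal S:\kappa^{-1}I\preceq S\preceq\kappa I\}$, and $G$ is supported on*
$$T_k=\{(\Gamma,\psi):aI_k\preceq\Gamma'\Gamma\preceq bI_k,\ \|\psi\|\le\bar\psi\}.$$

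**Assumption 2.2** $\operatorname{div}(\Sigma_0,G)\ge\rho$.

Let $\mathcal P$ be the set of triples $(k,\Sigma_0,G)$ satisfying both assumptions. Let $\mathcal P_n$ be the set of parameters of (2) for which $(k,\Sigma_0,G_n)\in\mathcal P$. Constants below may depend on $p$ and on the quantities just fixed.

### 2.2 Prior Specification

Following Kiefer and Wolfowitz (1956), we use the working likelihood $\prod_i f_{\Sigma_0,G}(y_i)$. This treats the loadings as independent draws from $G$, although our results do not assume that they are.

Take $k$ uniform on $\{1,\dots,\bar k\}$ and, independently, $\Sigma_0$ uniform on $\mathcal S_\kappa$. Given these, let $G$ be a Dirichlet process with fixed concentration and uniform base distribution on $T_k$. The prior $\Pi$ is this distribution conditioned on $\operatorname{div}(\Sigma_0,G)\ge\rho/2$. It is a nonparametric mixture of factor analyzers with a common residual covariance (cf. Ghahramani and Hinton, 1996; Chen et al., 2010).

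### 2.3 Properties

#### 2.3.1 Identifiability

Identification needs less than Assumption 2.1.

**Theorem 2** *Consider triples $(k,\Sigma_0,G)$ with $1\le k\le\bar k$, $\Sigma_0\in\mathcal S$ positive definite, $\int\det(\Gamma'\Gamma)^{-1/2}dG<\infty$ and $\operatorname{div}(\Sigma_0,G)>0$. Among these triples, $f_{\Sigma_0,G}$ determines $\Sigma_0$ and $k$.*

Intuitively, every signal $\Lambda_i\eta_i$ lies in a $k$-dimensional subspace through the origin and has positive density at the origin within that subspace. Averaging over subspaces cannot remove the resulting singularity. Any smoothing of it must therefore come from the residual.

#### 2.3.2 Stability

Put $w_a=1/(1+a)$ and $w_b=1/(1+b)$, and define

$$\gamma(a,b)=\frac12\,\frac{\int_{w_a}^{1}P(t)^{-1/2}\,dt}{\int_{w_a}^{\infty}P(t)^{-1/2}\,dt},\qquad P(t)=t(t-w_b)(t-w_a)(t+w_a-w_b). \tag{4}$$

Our central result is that $2\gamma$ is the critical Hölder exponent of the map from the density to $\Sigma_0$.

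**Theorem 3** *Let $0<\varepsilon<2\gamma$.*

*(a) There is a constant $C$ such that, for all $(k,\Sigma_0,G)$ and $(\tilde k,\tilde\Sigma_0,\tilde G)$ in $\mathcal P$,*
$$\|\Sigma_0-\tilde\Sigma_0\|+\mathbf 1\{k\ne\tilde k\}\le C\,H(f_{\Sigma_0,G},f_{\tilde\Sigma_0,\tilde G})^{2\gamma-\varepsilon}.$$

*(b) For every $k\le\bar k$ and all sufficiently small $\delta>0$, there are $(k,(1+\delta)I,G)$ and $(k,I,\tilde G)$ in $\mathcal P$ with*
$$H(f_{(1+\delta)I,G},f_{I,\tilde G})\le\delta^{1/(2\gamma+\varepsilon)}.$$
*Under both $G$ and $\tilde G$, $\psi=0$ and the loading space is uniformly distributed.*

To see where (4) comes from, take $\Sigma_0=I$ and consider $\mathrm E\exp(w\|y\|^2/2)$ for complex $w$. Its singularities lie at the reciprocal eigenvalues of the component covariances. The factors spread singularities over $[w_b,w_a]$, while the residual places one of known order at $w=1$. The data estimate this transform well on the half-plane $\operatorname{Re}w<w_b/2$, and that information must be continued around the interval to reach $w=1$. The number $2\gamma$ is the probability that planar Brownian motion started at $1$ reaches the half-plane before it hits the interval.

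## 3. Rates of Convergence

### 3.1 Minimax Rate and Posterior Contraction

**Theorem 4** *For each of the three structures, with $p$ fixed,*
$$\inf_{\hat\Sigma_0}\ \sup_{\mathcal P_n}\ \mathrm E\|\hat\Sigma_0-\Sigma_0\|=n^{-\gamma(a,b)+o(1)}.$$
*The upper bound is attained by maximizing the working likelihood over $\mathcal P$. The lower bound holds even if $k$ is known, all $\psi_i$ are zero, and $\Sigma_0$ is known to be spherical.*

From (4), $\gamma\to1/2$ as $b\downarrow a$, and $\gamma\to0$ as $a\downarrow0$. A lower bound on factor strength is thus necessary for a polynomial rate. Since the classes grow with $b$, the exponent is nonincreasing in $b$, and

$$\gamma(a,b)\ \ge\ \lim_{b\to\infty}\gamma(a,b)=\frac1\pi\arccos\frac1{1+a}.$$

For example, factors at least as strong as the noise ($a=1$) give $\gamma\ge1/3$.

**Theorem 5** *Let $k^*$ and $\Sigma_0^*$ denote the true values. For the prior of Section 2.2 and every $\varepsilon>0$,*
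$$\sup_{\mathcal P_n}\ \mathrm E\,\Pi\big(k\ne k^*\ \text{ or }\ \|\Sigma_0-\Sigma_0^*\|>n^{-\gamma+\varepsilon}\ \big|\ y_1,\dots,y_n\big)\to0.$$

**Remark 6** *Suppose free means $m_i$ with $\|m_i\|\le1$ are added to (2). Fix loadings that satisfy Assumption 2.2 and $\Lambda_i'\Lambda_i=\frac{a+b}{2}I$. The choice $\Sigma_0=(1+\delta)I$, $m_i=0$ gives the same law as $\Sigma_0=I$ with independent $m_i\sim\mathrm N_p(0,\delta I)$. For $\delta=1/(4\log n)$, all these $m_i$ have norm at most one with probability tending to one. By this standard argument, the minimax error is at least of order $1/\log n$.*

### 3.2 Continuous Loadings

Now suppose the $x_i$ are observed points of a compact metric space $\mathcal X$. Let $\varpi$ be a known nondecreasing function with $\varpi(0+)=0$. Let $\mathcal P_n(\varpi)$ consist of the members of $\mathcal P_n$ for which

$$\|\mu(x_i)-\mu(x_j)\|+\|\Sigma(x_i)-\Sigma(x_j)\|\le\varpi\{\operatorname{dist}(x_i,x_j)\}\quad\text{for all }i,j.$$

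**Theorem 7** *For every $\varepsilon>0$, there is an estimator with $\sup_{\mathcal P_n(\varpi)}\mathrm E\|\hat\Sigma_0-\Sigma_0\|\le Cn^{-1/2+\varepsilon}$. The constant may depend on $\varepsilon$, $\mathcal X$ and $\varpi$, but not on the design.*

For comparison, consider variance estimation with a free $\beta$-Hölder mean on a grid in $[0,1]^q$. There the error cannot be of smaller order than $n^{-2\beta/q}$ (Cai et al., 2009). In Theorem 7, neither smoothness nor predictor dimension enters the exponent.

### 3.3 Scaling to Large $p$

A subvector of $y_i$ again follows (2), so the method can be applied to blocks of coordinates.

**Corollary 8** *Let $p$ be arbitrary. Suppose every pair of coordinates lies in a known block of $p_0$ coordinates whose marginal model belongs to $\mathcal P_n$, defined with dimension $p_0$ and fixed constants. For $0<\varepsilon<\gamma$ and $n\ge2$, blockwise maximum likelihood gives*
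$$\max_{j,l}|\hat\Sigma_{0,jl}-\Sigma_{0,jl}|\le C\Big(\frac{\log p+\log^{p_0+1}n}{n}\Big)^{\gamma-\varepsilon}$$
*with probability at least $1-1/(np)$, where $C$ depends on neither $n$ nor $p$.*

## 4. Discussion

In the Gaussian factor model (1), variation in the loadings can replace structural assumptions on the residual covariance. Under Assumptions 2.1 and 2.2, this variation may be arbitrarily irregular. Its cost, measured by the minimax exponent, depends only on the range of the signal-to-noise ratios.

The results have limits. They concern $\Sigma_0$ and $k$, since $\Sigma(x_i)$ itself cannot be learned without pooling observations. They rely on Gaussianity and on a rank common to all observations. Theorem 5 concerns the prior of Section 2.2, not the Gaussian process prior of Fox and Dunson. The procedures use the constants defining $\mathcal P$, and we give no computational guarantees. Adaptation to $[a,b]$, the size of the $n^{o(1)}$ factor, and optimal rates for growing $p$ remain open.

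## Appendix A: Proof of Identifiability

Let $\mathcal U$ be the support of the distribution of the loading space. Let $M_U$ be the orthogonal projector onto $U^\perp$. Write $n_+(D)$ and $n_-(D)$ for the numbers of positive and negative eigenvalues of $D$.

**Lemma 9** *Suppose $\operatorname{div}(\Sigma_0,G)>0$. If $D\in\mathcal S$ is nonzero and $M_UDM_U\succeq0$ for every $U\in\mathcal U$, then $n_+(D)>n_-(D)$.*

**Proof** The spherical case is immediate because $U^\perp\neq\{0\}$. In the other cases, suppose $n_-\ge n_+$. Let $V$ be the range of $D$, and put $m=\dim V$.

The projection of $U^\perp$ onto $V$ is the orthogonal complement of $U\cap V$ in $V$. The form $D$ is nonnegative on this projection, which therefore has dimension at most $n_+$. Hence $\dim(U\cap V)\ge n_-\ge m/2$ for every $U\in\mathcal U$.

In the unrestricted case, $\mathcal U$ contains three linearly independent spaces. This gives $3m/2\le m$, a contradiction.

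In the diagonal case, $V$ is spanned by a set $J$ of $m$ coordinates. Choose $j\in J$ and $U\in\mathcal U$ with $s>0$. There are disjoint sets $J_1,J_2$, omitting $j$, whose coordinate projections are injective on $U$. They are then injective on $U\cap V$, so $|J_l\cap J|\ge m/2$ for $l=1,2$. Together with $j$, this gives $m\ge m+1$, a contradiction. ■

**Proof [Proof of Theorem 2]** As in Matias (2002), we examine high frequencies. The characteristic function of (3) is $e^{-t'\Sigma_0t/2}g(t)$, where
$$g(t)=\int\exp(i\psi'\Lambda't-\|\Lambda't\|^2/2)\,dG.$$
Let $\chi\ge0$ be continuous with compact support. For each component, substitute $t=Oz+Ru$, where $O$ is an orthonormal basis of $U$, $z\in\mathbb R^k$ and $u\in U^\perp$. Dominated convergence, with bound $C\det(\Lambda'\Lambda)^{-1/2}$, gives

$$\lim_{R\to\infty}R^{k-p}\int\chi(t/R)g(t)\,dt=(2\pi)^{k/2}\int\frac{e^{-\|\psi\|^2/2}}{\det(\Lambda'\Lambda)^{1/2}}\Big(\int_{U^\perp}\chi\Big)dG. \tag{5}$$

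The map $U\mapsto\int_{U^\perp}\chi$ is continuous. The limit is therefore positive whenever $\chi(u)>0$ for some $u\in U^\perp$ with $U\in\mathcal U$.

Suppose a second triple gives the same density, and put $D=\Sigma_0-\tilde\Sigma_0$. Then $g(t)=e^{t'Dt/2}\tilde g(t)$, so $|g(t)|\le e^{t'Dt/2}$. If $u'Du<0$ for some $u\in U^\perp$ with $U\in\mathcal U$, choose $\chi$ positive at $u$ and supported where $t'Dt\le u'Du/2$. The limit in (5) is then zero, a contradiction.

Thus $M_UDM_U\succeq0$ on $\mathcal U$. By symmetry, the same holds for $-D$ and the second triple. If $D\ne0$, Lemma 9 gives both $n_+(D)>n_-(D)$ and its reverse. Hence $D=0$ and $g=\tilde g$. Finally, (5) with $\chi(0)>0$ gives $k=\tilde k$. ■

We record two consequences. With the weak topology on $G$, the set $\mathcal P$ is compact. By Scheffé's lemma, (3) is continuous on it in Hellinger distance. Theorem 2 therefore implies that, for each $\delta_0>0$,

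$$\inf\big\{H(f_{\Sigma_0,G},f_{\tilde\Sigma_0,\tilde G}):\ k\ne\tilde k\ \text{ or }\ \|\Sigma_0-\tilde\Sigma_0\|\ge\delta_0\big\}>0, \tag{6}$$

where both triples range over $\mathcal P$. There is also $c_0>0$ such that, on $\mathcal P$,

$$\int\|M_UDM_U\|^2\,dG\ge c_0\|D\|^2\qquad\text{for all }D\in\mathcal S. \tag{7}$$

Indeed, if the integral vanished for some $D\neq0$, Lemma 9 would apply to both $D$ and $-D$. Compactness makes the bound uniform.

## Appendix B: Proof of the Stability Theorem

We use the following form of the two-constants theorem. Let $\Omega$ be an open subset of a half-plane. Let $F$ be holomorphic and $u$ harmonic on $\Omega$, both bounded and continuous up to the finite boundary $\partial\Omega$. For $t>0$,

$$|F|\le Ct^{u}\ \text{ on }\partial\Omega\quad\Longrightarrow\quad|F|\le Ct^{u}\ \text{ on }\Omega. \tag{8}$$

This is the extended maximum principle applied to $\log|F|-u\log t$ (Ransford, 1995, Section 3.6). In this appendix, $x$ denotes a real abscissa.

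**Lemma 10** *Let $x<w_-<w_+$. There is a continuous function $\omega:\{\operatorname{Re}w\ge x\}\to[0,1]$ that equals $0$ on $\operatorname{Re}w=x$, equals $1$ on $[w_-,w_+]$, and is harmonic elsewhere. For real $w\ge w_+$, $\omega(w)=J(w)/J(w_+)$, where*
$$J(w)=\int_w^\infty\big[\{(t-x)^2-(w_--x)^2\}\{(t-x)^2-(w_+-x)^2\}\big]^{-1/2}dt.$$

**Proof** The square root has a single-valued branch, asymptotic to $t^2$, off the interval and its reflection in the line. This branch is imaginary on both sides of the interval. The period of $J$ around the interval is therefore imaginary, so $\operatorname{Re}J$ is single-valued, and it is constant on the interval. On the line, the root is real and $dt$ is imaginary, so $\operatorname{Re}J=0$. Take $\omega=\operatorname{Re}J/J(w_+)$, which lies in $[0,1]$ by the maximum principle. ■

In particular, $\omega$ decreases on $[w_+,\infty)$, and for $w_+<1$ the value $\omega(1)$ is continuous in $(x,w_-,w_+)$. Comparison with (4) shows that

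$$\omega(1)=1-2\gamma\qquad\text{when }(x,w_-,w_+)=(w_b/2,\,w_b,\,w_a). \tag{9}$$

### B.1 The Upper Bound

Fix $0<x<w_b/2$, $0<r_1\le(1-w_a)/2$ and $0<r<\min(r_1,w_b/2)$. Consider triples $(k,\Sigma_0,G)$ and $(k,\tilde\Sigma_0,\tilde G)$ satisfying Assumption 2.1. Let $H$ be the Hellinger distance between their densities, and put $\delta=\|\Sigma_0-\tilde\Sigma_0\|$. Apply $y\mapsto\tilde\Sigma_0^{-1/2}y$ to both mixtures, which leaves $H$ unchanged.

Choose reference values $v^\circ_1,\dots,v^\circ_k\in[1+a,1+b]$, and set $v_l^\circ=1$ for $l>k$. If a Gaussian component has covariance eigenvalues $v_1\ge\dots\ge v_p$, call the segments joining $1/v_l$ to $1/v_l^\circ$ its *cuts*.

**Lemma 11** *Let $Z\subset[w_b,w_a]\cup\{1\}$ be compact, and suppose the cuts of all components of both mixtures lie within distance $r/2$ of $Z$. Let $u$ be bounded and harmonic on $\Omega=\{\operatorname{Re}w>x,\ \operatorname{dist}(w,Z)>r\}$ and continuous on its closure. Suppose that $u\le1$ on the line $\operatorname{Re}w=x$, $u\le0$ on the rest of $\partial\Omega$, and $u\ge\theta>0$ on the circle $|w-1|=r_1$. If $0<\delta\le\delta_0$ and $H\le1$, then*
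$$\frac1\delta\int\|M_U(\Sigma_0-\tilde\Sigma_0)M_U\|^2\,dG\le C(H^\theta+\delta^2).$$
*Here $U$ refers to the original coordinates, and $\delta_0,C$ depend only on $x,r,r_1$ and the model constants.*

**Proof** The transformed residual covariances are $I+D$ and $I$, where $D=\tilde\Sigma_0^{-1/2}(\Sigma_0-\tilde\Sigma_0)\tilde\Sigma_0^{-1/2}$ and $\|D\|\asymp\delta$. Fix $W=D/\|D\|$.

**Step 1: a holomorphic transform.** Let $y\sim\mathrm N_p(\mu,\Sigma)$ and $R=(I-w\Sigma)^{-1}$. Completing the square gives, for $\operatorname{Re}w<1/v_1$,
$$\mathrm E\big[y'Wy\,e^{w\|y\|^2/2}\big]=\det(I-w\Sigma)^{-1/2}e^{w\mu'R\mu/2}\{\operatorname{tr}(W\Sigma R)+\mu'RWR\mu\}.$$
Multiply by $(1-w)\prod_l(1-wv_l^\circ)^{1/2}$, a factor common to all components. The result is

$$Q(w)=(1-w)\prod_{l=1}^p\Big(\frac{1-wv_l^\circ}{1-wv_l}\Big)^{1/2}e^{w\mu'R\mu/2}\{\operatorname{tr}(W\Sigma R)+\mu'RWR\mu\}. \tag{10}$$

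Each ratio is finite and avoids $(-\infty,0]$ off the corresponding cut. With principal square roots, (10) thus defines a holomorphic function off the cuts. It is uniformly bounded at distance at least $r/2$ from them, because $\|R\|\le C/(1+|w|)$ there.

Put
$$F(w)=(1+w)^{-p-1}\Big\{\int Q(w)\,dG-\int Q(w)\,d\tilde G\Big\}.$$
Then $|F|\le C$ on $\bar\Omega$. For any function $\phi$, the Cauchy–Schwarz inequality gives

$$\Big|\int\phi\,(f-\tilde f)\Big|\le H\Big\{2\int|\phi|^2(f+\tilde f)\Big\}^{1/2}. \tag{11}$$

Take $\phi=y'Wy\,e^{w\|y\|^2/2}$ with $\operatorname{Re}w=x$. The last integral is uniformly bounded for small $\delta_0$, since $2x<w_b$ and $v_1\le1+b+O(\delta)$. Hence $|F|\le CH$ on the line. Applying (8) with $t=H$, or with $t\downarrow0$ if $H=0$, yields

$$|F(w)|\le CH^\theta\qquad\text{for }|w-1|=r_1. \tag{12}$$

**Step 2: a residue of fixed sign.** A transformed component of the first mixture has $\mu=\Lambda\psi$ and $\Sigma=I+\Lambda\Lambda'+D$, where $\Lambda$ now denotes the transformed loadings. The eigenvalues of $\Lambda'\Lambda$ are within $O(\delta)$ of $[a,b]$. Holding $\Lambda$, $\psi$ and $W$ fixed, let $Q_\tau$ be (10) for $\Sigma=I+\Lambda\Lambda'+\tau D$, with $0\le\tau\le1$.

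For small $\delta_0$, the cuts stay uniformly away from the circle $|w-1|=r_1$, and $R$ is bounded there. Consequently $Q_1=Q_0+\dot Q_0+O(\delta^2)$ uniformly on the circle, where the dot denotes $\partial_\tau$.

Let $M$ project onto $(\operatorname{span}\Lambda)^\perp$. At $\tau=0$ we have $R=M/(1-w)+R_1(w)$, with $R_1$ holomorphic on the closed disc $|w-1|\le r_1$. Since $M\mu=0$, the vector $R\mu$ is holomorphic there as well. So is
$$\lambda(w)=\prod_{l\le k}\Big(\frac{1-wv_l^\circ}{1-wv_l}\Big)^{1/2}e^{w\mu'R\mu/2},\qquad\text{with}\qquad\lambda(1)=\prod_{l\le k}\Big(\frac{v^\circ_l-1}{v_l-1}\Big)^{1/2}e^{-\|\psi\|^2/2}\ge c>0.$$
It follows that $Q_0$ is holomorphic on the disc, with $Q_0(1)=\lambda(1)\operatorname{tr}(WM)$. Its integral over the circle vanishes. The same argument applies to every component of the second mixture.

Using $\dot R=wRDR$ and $\partial_\tau(\Sigma R)=RDR$, we obtain
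$$\dot Q_0=Q_0\Big\{\frac w2\operatorname{tr}(RD)+\frac{w^2}2\mu'RDR\mu\Big\}+(1-w)\lambda\big\{\operatorname{tr}(WRDR)+2w\,\mu'RDRWR\mu\big\}.$$
The terms involving $\mu$ are holomorphic on the disc. The remaining terms have polar part
$$\frac{\lambda(1)}{1-w}\Big\{\tfrac12\operatorname{tr}(WM)\operatorname{tr}(DM)+\operatorname{tr}(WMDM)\Big\}.$$
Because $W=D/\|D\|$, the expression in braces is at least $\|MDM\|^2/\|D\|$. The residues of different components therefore cannot cancel.

Integrating over $G$ and over the circle, and using (12), gives
$$\frac1{\|D\|}\int\|MDM\|^2\,dG\le C(H^\theta+\delta^2).$$
Finally, $M$ projects onto $\tilde\Sigma_0^{1/2}U^\perp$. Hence $\|MDM\|\asymp\|M_U(\Sigma_0-\tilde\Sigma_0)M_U\|$. ■

For $z\in[w_b,w_a]\cup\{1\}$, define

$$g_{z,r}(w)=\frac{\log|(w+z-2x)/(w-z)|}{\log\{w_b/(2r)\}}. \tag{13}$$

This function is nonnegative on the half-plane, harmonic off $z$, and at least one on $|w-z|\le r$. As $r\to0$, it tends to zero on $|w-1|=r_1$, uniformly in $z$.

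**Proof [Proof of Theorem 3(a)]** Take $Z=[w_b,w_a]\cup\{1\}$ and $v^\circ_l=1+a$ for $l\le k$. Let $\omega$ be the function of Lemma 10 for $(x,w_b,w_a)$. By (9), we can choose $x<w_b/2$ and then $r_1$ so that $\omega\le1-2\gamma+\varepsilon/2$ on the circle.

Let $m_r$ be the minimum of $\omega$ within distance $r$ of $[w_b,w_a]$. Then $m_r\to1$ as $r\to0$. For small $r$, the function
$$u=1-\omega/m_r-g_{1,r}$$
satisfies the conditions of Lemma 11 with $\theta=2\gamma-\varepsilon$.

Suppose $k=\tilde k$, $H\le1$, and $\delta$ is small. Weyl's inequality places all cuts within $r/2$ of $Z$. Lemma 11 and (7) give $c_0\delta\le C(H^{2\gamma-\varepsilon}+\delta^2)$, and the last term can be absorbed on the left. In all other cases, $H$ is bounded below by (6), while the left side of the claimed inequality is bounded. ■

### B.2 Sharpness

The proof combines separation of convex sets with complex analysis, a strategy used for linear functionals of mixtures by Polyanskiy and Wu (2019), building on Donoho and Liu (1991). Here the target changes the mixture kernel itself. Step 2 handles this difference.

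**Proof [Proof of Theorem 3(b)]** Put $d=p-k$. Choose $a_1\in(a,b)$ and $x\in(w_b/2,w_b)$, and let $\omega$ correspond to $(x,w_b,1/(1+a_1))$. By (9), these choices can be made so that some $\theta\in(0,\omega(1))$ satisfies $1-\theta<2\gamma+\varepsilon$. Let $\mathcal V=[1+a_1,1+b]$.

For $\sigma^2\in\{1,1+\delta\}$ and $v\in\mathcal V$, let $f_{\sigma^2,v}$ be the mixture with $\Sigma_0=\sigma^2I$, $\psi=0$ and $\Lambda=(v-\sigma^2)^{1/2}O$, where $O$ is a uniformly random orthonormal $k$-frame. For small $\delta$, every mixture of these densities over $v$ comes from a member of $\mathcal P$.

The density $f_{\sigma^2,v}$ is the rotational average of $\mathrm N_p\{0,\operatorname{diag}(vI_k,\sigma^2I_d)\}$. Its characteristic function also shows that

$$f_{\sigma^2,v}=\mathrm E\,\mathrm N_p\big(0,\{\sigma^2+B(v-\sigma^2)\}I\big),\qquad B\sim\operatorname{Beta}(k/2,d/2). \tag{14}$$

**Step 1: separation.** Let $f_*=f_{1,1+b}$, and consider the Hilbert space of radial functions with squared norm $\int g^2/f_*$. It contains all the $f_{\sigma^2,v}$ when $\delta<1$, because rotational averaging does not increase chi-squared divergence. Let $h$ be the distance between the convex sets
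$$\mathcal C_0=\tfrac12f_*+\tfrac12\operatorname{conv}\{f_{1,v}:v\in\mathcal V\},\qquad\mathcal C_1=\operatorname{conv}\{f_{1+\delta,v}:v\in\mathcal V\}.$$
For $g_j\in\mathcal C_j$, we have $H^2(g_0,g_1)\le2\int(g_0-g_1)^2/f_*$. It therefore suffices to prove that $h\le C\delta^{1/(1-\theta)}$.

Suppose $h>0$. Separation gives a radial function $\phi$ with $\int\phi^2f_*\le1$ and $\int\phi\,(g_1-g_0)\ge h$ for all $g_j\in\mathcal C_j$. Subtracting a constant, we may assume $\int\phi f_*=0$. Define
$$\Phi(\sigma^2,v)=\int\phi f_{\sigma^2,v},\qquad t=\max_{v\in\mathcal V}|\Phi(1,v)|,\qquad\Delta=\max_{v\in\mathcal V}|\Phi(1+\delta,v)-\Phi(1,v)|.$$
Let $m_-\le0\le m_+$ be the minimum and maximum of $\Phi(1,\cdot)$ on $\mathcal V$. Separation implies $m_-+\Delta-m_+/2\ge h$. Thus

$$h\le\Delta,\qquad t\le2\Delta. \tag{15}$$

**Step 2: changing the residual variance.** Let $\Psi(\tau)=\int\phi\,d\mathrm N_p(0,\tau I)$. By (14), $f_*(y)\ge c_{\tau_0}e^{-\|y\|^2/(2\tau_0)}$ for every $0<\tau_0<1+b$. Cauchy–Schwarz then shows that $\Psi$ is holomorphic near $[1,1+b]$.

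Again by (14), $\Phi(\sigma^2,v)=\mathrm E\Psi\{\sigma^2+B(v-\sigma^2)\}$. This formula extends $\Phi(1,\cdot)$ to a neighborhood of $[1,1+b]$, and it gives
$$\Delta\le\delta\max_{[1,1+b]}|\partial_\tau\Psi|.$$

We next recover $\Psi$ from $\Phi(1,\cdot)$. Let $B_1\sim\operatorname{Beta}(p/2,d/2)$ be independent of $B$. The beta moment formula gives
$$\mathrm E(BB_1)^j=\prod_{l=0}^{d-1}\frac{k/2+l}{k/2+l+j}.$$
Comparing power series at $z=0$ and continuing analytically, we obtain
$$\Psi(1+z)=\Big\{\prod_{l=0}^{d-1}\frac{z\partial_z+k/2+l}{k/2+l}\Big\}\,\mathrm E\,\Phi(1,1+B_1z),\qquad0\le z\le b.$$
It follows that

$$\Delta\le C\delta\max_{0\le j\le d+1}\ \max_{1\le v\le1+b}|\partial_v^j\Phi(1,v)|. \tag{16}$$

**Step 3: propagation of smallness.** Split $y=(y_{(1)},y_{(2)})\in\mathbb R^k\times\mathbb R^d$. Since $\phi$ is radial,
$$F(w):=w^{-k/2}\Phi(1,1/w)=(2\pi)^{-p/2}\int\phi(y)\,e^{-w\|y_{(1)}\|^2/2-\|y_{(2)}\|^2/2}\,dy.$$
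Radiality also shows that $\phi$ has second moment at most one under $\mathrm N_p\{0,\operatorname{diag}((1+b)I_k,I_d)\}$. Because $x>w_b/2$, Cauchy–Schwarz makes the last integral holomorphic and bounded on $\operatorname{Re}w\ge x$, with a bound independent of $\phi$.

On $[w_b,1/(1+a_1)]$ we have $|F|\le Ct$. By (8), $|F|\le Ct^\omega$ throughout the half-plane. Now $t\le C$, and $\omega\ge\omega(1)>\theta$ on $[w_b,1]$. Hence $|F|\le Ct^\theta$ on a fixed complex neighborhood of $[w_b,1]$.

Cauchy's estimates, (16) and (15) now give
$$\Delta\le C\delta\,t^\theta\le C\delta\,\Delta^\theta.$$
Therefore $h\le\Delta\le C\delta^{1/(1-\theta)}$, as required. ■

## Appendix C: Proofs of the Rates

Let $\mathcal F$ be the set of densities (3) satisfying Assumption 2.1, and put $L_n(f)=\prod_if(y_i)/\bar f(y_i)$. The next lemma adapts the moment matching of Ghosal and van der Vaart (2001) and the treatment of deterministic sequences in Zhang (2009).

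**Lemma 12** *Suppose $(k,\Sigma_0,G_n)$ satisfies Assumption 2.1.*

*(a) For $n\ge2$ and $h>0$,*
$$\Pr\Big\{\sup_{f\in\mathcal F:\,H(f,\bar f)\ge h}L_n(f)\ge e^{-nh^2/2}\Big\}\le\exp(C\log^{p+1}n-nh^2/4).$$

*(b) If Assumption 2.2 also holds, then $\Pi(\|f-\bar f\|_1\le n^{-2})\ge\exp(-C\log^{p+1}n)$ for all $n$ larger than a constant.*

**Proof** Enlarging $C$ in (a), we may assume $n$ is large. Put $t=n^{-4}$. The Gaussian kernels have a common envelope $\mathcal E(y)=Ce^{-c\|y\|^2}$ and are uniformly Lipschitz in $(\Sigma_0,\Gamma,\psi)$. For large $n$,

$$\int\min(2n^{-3},\mathcal E)\le n^{-2}. \tag{17}$$

Outside a ball $\|y\|^2\le C\log n$, every kernel is at most $t$. Inside it, Taylor expansion of the exponential approximates every kernel within $t/2$ by a polynomial in $y$ of degree $O(\log n)$. Such a polynomial has $O(\log^pn)$ coefficients.

By Carathéodory's theorem, any $G$ can be replaced by a distribution $G^\circ$ on $T_k$, with $N=O(\log^pn)$ atoms, that preserves the integrals of these coefficients. Then $\|f_{\Sigma_0,G}-f_{\Sigma_0,G^\circ}\|_\infty\le t$. We can simultaneously preserve the masses of the cells in a fixed finite partition of $T_k$. If that partition is fine enough, the diversity changes by at most $\rho/4$.

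(a) Discretizing $\Sigma_0$, the atoms and the weights at scale $t$ gives a sup-norm $n^{-3}$-net $\{f_j\}$ of $\mathcal F$ with log-cardinality $O(\log^{p+1}n)$. Put $u_j=\min(f_j+n^{-3},\mathcal E)$. By (17), each $f\in\mathcal F$ has an upper bracket $u_j\ge f$ with $\int(u_j-f)\le n^{-2}$.

If $H(f,\bar f)\ge h$, then $\int(u_j\bar f)^{1/2}\le1-h^2/2+1/n$. Independence and the arithmetic–geometric mean inequality give
$$\mathrm E\,L_n(u_j)^{1/2}\le\Big\{\frac1n\sum_i\mathrm E\,(u_j/\bar f)^{1/2}(y_i)\Big\}^n=\Big\{\int(u_j\bar f)^{1/2}\Big\}^n\le e^{1-nh^2/2}.$$
Markov's inequality and a union bound prove (a).

(b) Construct $G^\circ$ from $G_n$, and use the stick-breaking representation of the Dirichlet process. Require that the rank be correct and the residual covariance be within $t$ of its true value. Require also that the first $N$ atoms and stick fractions be within $t$ of those of $G^\circ$.

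Each requirement has probability at least $ct^C$ under the unconditioned prior. For the atoms, this holds because moving the singular values of $\Gamma$ and the vector $\psi$ inward produces a ball of radius $ct$ inside both $T_k$ and the required neighborhood. The joint probability is thus at least $\exp(-C\log^{p+1}n)$.

On this event, the mixture weights differ from those of $G^\circ$ by at most $Nt$ in total variation. For large $n$, the diversity is at least $\rho/2$, and $\|f-\bar f\|_\infty=O(Nt)\le n^{-3}$. Conditioning the prior can only increase the probability of the event, and (17) finishes the proof. ■

**Proof [Proof of Theorem 4]** A measurable maximizer of the working likelihood exists by compactness. Its density $\hat f$ satisfies $L_n(\hat f)\ge1$, so Lemma 12(a) gives

$$\Pr\{H(\hat f,\bar f)\ge h\}\le\exp(C\log^{p+1}n-nh^2/4). \tag{18}$$

Take $h^2=n^{-1}\log^{p+2}n$ and apply Theorem 3(a). Since the loss is bounded and $\varepsilon$ is arbitrary, the upper bound follows.

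For the lower bound, use Theorem 3(b) with $\delta=n^{-\gamma-\varepsilon}$. The two densities are at Hellinger distance $o(n^{-1/2})$, so their $n$-fold products have total variation distance $o(1)$. These products are the laws of the data when the $(\Gamma_i,\psi_i)$ are drawn independently from $G$ and from $\tilde G$.

In both cases, the loading spaces are independent and uniform. The empirical diversity therefore converges in probability to $\rho_k>\rho$, and the sampled parameter belongs to $\mathcal P_n$ with probability tending to one. Le Cam's testing inequality gives, for every estimator,
$$\sup_{\mathcal P_n}\Pr(\|\hat\Sigma_0-\Sigma_0\|\ge\delta/2)\ge1/2-o(1).$$
This proves the lower bound. ■

**Proof [Proof of Theorem 5]** Let $\Pi_0$ be the normalized restriction of $\Pi$ to $\{\|f-\bar f\|_1\le n^{-2}\}$. For every $f$,
$$\sum_i\mathrm E\,|f(y_i)/\bar f(y_i)-1|=n\|f-\bar f\|_1.$$
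Also, $\prod_iz_i\ge1-\sum_i|z_i-1|$ for nonnegative $z_i$. Markov's inequality thus gives $\int L_n\,d\Pi_0\ge1/2$ with probability at least $1-2/n$.

Set $h^2=n^{-1}\log^{p+2}n$. By both parts of Lemma 12, with probability tending to one uniformly on $\mathcal P_n$,
$$\Pi\{H(f,\bar f)\ge h\mid y_1,\dots,y_n\}\le2\exp(C\log^{p+1}n-nh^2/2)\to0.$$
Theorem 3(a), with $\rho/2$ in place of $\rho$, completes the proof. ■

**Proof [Proof of Theorem 7]** Assume $\varepsilon<1$. Fix $x=w_b/4$ and $r_1=(1-w_a)/2$ in Lemma 11. By (13), we can choose $r$ so that
$$u=1-\sum_{z\in Z}g_{z,r}\ge1-\varepsilon\qquad\text{on }|w-1|=r_1$$
for every $Z\subset[w_b,w_a]\cup\{1\}$ with at most $\bar k+1$ points. Partition $\mathcal X$ into $K$ cells with $\varpi(\text{diameter})\le r_2$, where $r_2$ is a sufficiently small constant multiple of $r$.

Let $n_j$ and $\bar f_j$ be the sample size and average density in a nonempty cell $j$. Let $\hat f_j$ maximize the working likelihood of that cell over $\mathcal F$. By Lemma 12(a), with probability $1-O(1/n)$,
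$$n_jH^2(\hat f_j,\bar f_j)\le\log^{p+2}n\qquad\text{for all }j.$$
Select a member of $\mathcal P_n(\varpi)$ whose cell densities satisfy these inequalities, and report its residual covariance. Report $I$ if there is none.

On the event above, the selected and true cell densities are at Hellinger distances $H_j$ with $n_jH_j^2\le4\log^{p+2}n$. By convexity of $H^2$, the distance between their overall average densities tends to zero. Theorem 3(a) then shows that the ranks agree for large $n$, and that $D=\Sigma_0-\hat\Sigma_0$ has norm $\delta=o(1)$.

Suppose $\delta>0$. By (7) and the bound $\|M_UDM_U\|\le\delta$, some cell has $n_j\ge c_0n/(4K)$ and an average of $\|M_UDM_U\|^2$ at least $c_0\delta^2/2$. In that cell, $H_j^2\le Cn^{-1}\log^{p+2}n$.

By (11), the covariance matrices of the two cell mixtures differ by $o(1)$. Each is within $r_2+r_2^2$ of the covariance of every one of its components. Hence all component covariances of both cell mixtures are within $O(r_2)$ of one another.

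Take the $v_l^\circ$ to be the eigenvalues of one transformed component of the selected cell mixture, and let $Z=\{1,1/v^\circ_1,\dots,1/v^\circ_k\}$. Weyl's inequality and the choice of $r_2$ put all cuts within $r/2$ of $Z$. Lemma 11 gives
$$c_0\delta/2\le C(H_j^{1-\varepsilon}+\delta^2),$$
so $\delta\le Cn^{-1/2+\varepsilon}$. The complementary event contributes $O(1/n)$ to the risk. ■

**Proof [Proof of Corollary 8]** Estimate each entry from a block containing its two coordinates. Apply (18) in dimension $p_0$ with
$$nh^2=4(C\log^{p_0+1}n+3\log p+\log n).$$
A union bound over at most $p^2$ blocks, followed by Theorem 3(a), gives the result. ■
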